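# A Kraft Inequality for Rateless Codes over Unknown Positive Channels with a Fixed Input Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

We study rateless (stop-feedback) codes with $M$ messages over an unknown discrete memoryless channel (DMC). The channel has $m$ outputs, and an input prior $q$ on $k$ letters is fixed in advance. Blits bounded the cost of not knowing the channel by $\frac{km}{2}\ln\ln M+O(1)$ nats, and Yavas and Tan lowered the coefficient for some alphabet sizes. We give a decoder, with an explicit bound for finite $M$, whose coefficient is at most $(k-1)(m-1)/2$ on every DMC with positive mutual information. This is smaller than both earlier coefficients for all alphabet sizes.

We then consider any compact class of channels with positive transition probabilities and positive mutual information. For large $M$, and error probability between $e^{-\sqrt{\ln M}}$ and a constant below one, we determine up to an additive constant which expected decoding times one code can attain simultaneously on the class. They are described by a Kraft inequality over separated channels with nearly the same output distribution. The converse covers all stop-feedback codes if $q$ is the unique capacity-achieving prior of every channel in the class. Otherwise it covers codebooks drawn from $q$ whose future symbols the decoder does not inspect.

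For smooth classes and fixed error probability, the minimax second-order term under these conditions is $-(1+d/2)\ln N$. Here $N$ is the expected decoding time and $d$ counts the channel parameters that the output distribution does not reveal.

## 1 Introduction

### 1.1 Background

A rateless code assigns an infinite codeword to each of $M$ messages. The receiver listens until it can decide and then tells the transmitter to stop. Since the length adapts to the channel, one code can serve many channels. We ask how much longer the transmission must be when the receiver does not know the channel.

Let $K=\ln M$. The main theorem of Blits [1] shows that $\frac{km}{2}\ln K+O(1)$ additional nats suffice for a DMC with $k$ inputs and $m$ outputs. It gives no lower bound on this cost.

An example suggests the right answer. Under a uniform input, all binary symmetric channels have the same output distribution. The decoder must therefore search over the crossover probability together with the message. About $\sqrt K$ values can be told apart, which should cost $\frac12\ln K$ nats. A parameter that changes the output distribution, on the other hand, can be estimated without the message and should be free. Of the $k(m-1)$ parameters of a DMC, $m-1$ are of this second kind, which leaves $(k-1)(m-1)$.

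We prove the following results.

1. On every DMC with positive mutual information, the cost is at most $\frac{(k-1)(m-1)}{2}\ln K+O(1)$. Zeros in the channel matrix can lower it further (Theorem 2).
2. Consider a compact class of positive channels with positive mutual information, and error probability between $e^{-\sqrt K}$ and a constant below one. Every cost profile that satisfies a certain Kraft inequality is achievable up to a constant (Theorem 3).
3. In the same setting, this inequality is necessary up to a constant (Theorem 4). This holds for arbitrary codebooks when the channels share a unique capacity-achieving prior. For other classes it holds for random codebooks read causally by the decoder.

### 1.2 Outline

Section 2 fixes the model and Section 3 reviews earlier work. Section 4 presents the decoder and its rate on an arbitrary DMC. Section 5 proves the coding theorem and the converse for a class of channels. Section 6 evaluates them for specific classes, and Section 7 concludes.

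## 2 Definitions and Notation

Logarithms are natural. The alphabets $\mathcal X,\mathcal Y$ are finite and $m=|\mathcal Y|\ge2$. The prior $q$ has support $\mathcal X_q$ of size $k\ge2$, and its smallest positive value is $q_{\min}$.

For a channel $W$, we write $W_x=W(\cdot|x)$. Its output distribution and mutual information under $q$ are $Q_W$ and $I(W)$, and $I(p,W)$ is the mutual information under another prior $p$. The expressions $W(y^n|x^n)$ and $Q(y^n)$ denote products. Total variation distance is written $|Q-Q'|$, and

$$\|W-V\|=\max_{x\in\mathcal X_q,\,y}|W(y|x)-V(y|x)|,\qquad D(W\|V)=\sum_xq(x)D(W_x\|V_x).$$

A channel is *positive* if all its entries are positive. We write $\mathbb E[Z;\mathcal A]$ for $\mathbb E[Z\mathbf 1_{\mathcal A}]$.

**Definition 1.** A *rateless code* for a uniform message $J\in\{1,\dots,M\}$ consists of:

1. common randomness $U=(U_0,U_1,\dots)$, independent of the message and the noise;
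2. codeword symbols $X_n(j)\in\mathcal X$ that are functions of $U_0,\dots,U_n$, the channel input being $X_n=X_n(J)$;
3. a stopping time $T\ge0$ of the observations $(U_0,\dots,U_n,Y^n)$, and a decision $\hat J$ based on the observations up to time $T$.

The error probability $P_e(W)$ is the probability of stopping with $\hat J\ne J$. The effective rate is $R(W)=K/\mathbb E_WT$, where $K=\ln M$.

Putting all the randomness in $U_0$ gives the general stop-feedback codes of [2].

**Definition 2.** A code is *$q$-random* if every $X_n(j)$ has conditional law $q$ given $U_0,\dots,U_{n-1}$.

An example is the i.i.d. codebook of [1] with any decoder that, at time $n$, uses only the first $n$ symbols of the codewords. The definition also allows dependence between codewords.

**Definition 3.** For a target error probability $\epsilon\in(0,1)$, let $\mu=K+1/\epsilon$. The *redundancy* of a code on a channel with $I(W)>0$ is

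$$r(W)=\frac{I(W)\,\mathbb E_WT}{1-\epsilon}-K-\ln\mu. \tag{1}$$

The known-channel codes of [1, 2] have $r\le O(1)$, so $r$ measures the cost of universality relative to them. For fixed $\epsilon$ and $N=\mathbb E_WT$, the relation $r(W)=\theta\ln K+O(1)$ is equivalent to

$$\ln M=\frac{N\,I(W)}{1-\epsilon}-(1+\theta)\ln N+O(1). \tag{2}$$

We use Wald's identities, Doob's $L^2$ inequality, and the Hoeffding–Azuma inequality, including its maximal form. We also use Ville's inequality: a nonnegative martingale of mean one ever reaches $t$ with probability at most $1/t$. Finally, we use $D\le\chi^2$ and

$$\sum_y\sqrt{Q(y)Q'(y)}\le\sqrt{1-|Q-Q'|^2}\le e^{-|Q-Q'|^2/2}. \tag{3}$$

## 3 Previous Results

Shulman [6], Tchamkerten and Telatar [7], and Lomnitz and Feder [8] showed that sequential decoders based on empirical mutual information attain the rate $I(W)$ asymptotically. Blits obtained a bound for finite $M$ from a Jeffreys mixture over backward channels. With his randomized stopping, it has the following form.

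**Theorem (Blits [1, Theorem 4]).** *There is a code, independent of $W$, with $P_e\le\epsilon$ and $r(W)\le\frac{km}{2}\ln K+O(1)$.*

His Lemma 2 would also support the coefficient $(k-1)m/2$. The closest later result uses the empirical mutual information.

**Theorem (Yavas and Tan [3, Theorem 3]).** *For fixed $\epsilon$, there is a code, independent of $W$, such that on positive channels with $I(W)>0$,*

$$r(W)\le\min\Big\{\frac{km}{2},\ \Big(k-\frac32\Big)\Big(m-\frac32\Big)+\frac34\Big\}\ln K+o(\ln\ln K).$$

*If the channel is known to be binary symmetric, the coefficient $\frac12$ is achievable.*

The strongest converse we know is that of Yavas [4], for a known channel with full feedback. Let $C_1=\max_{x,x'}D(W_x\|W_{x'})<\infty$, and let $q$ achieve the capacity $C>0$. For fixed $\epsilon$ it gives $r\ge-(1-C/C_1)\ln K-o(\ln K)$. This bound contains no cost of universality.

Several ingredients of our proofs have precedents.

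- For Gaussian channels of unknown noise variance, Yavas [5] uses a ratio of mixtures and pays no logarithmic cost for universal decoding. There the output distribution determines the channel, so this is an instance of the cancellation described in Section 1.
- Normalizing by a maximized null likelihood is familiar from empirical mutual information and from universal inference [11].
- Mixture and weighted likelihood-ratio stopping rules are studied in [9, 10].
- Lower bounds that hold for most parameters originate in source coding [12, 13]. The use of Hellinger affinities and metric entropy in such bounds follows [14].

## 4 Rateless Coding – Arbitrary Channel

### 4.1 Sequential Decoder

Draw all codeword symbols i.i.d. from $q$. Fix a finite list $\mathcal L$ of channels on $\mathcal X_q$ and thresholds $a_V>K$ for $V\in\mathcal L$. Let $\hat Q(y^n)=\max_QQ(y^n)$. The decoder stops at the first $n$ for which

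$$\ln\frac{V(Y^n|X^n(j))}{\hat Q(Y^n)}\ge a_V\qquad\text{for some }j\text{ and some }V\in\mathcal L, \tag{4}$$

and outputs the smallest such $j$. This code is $q$-random.

Assume $M\ge m$ and put $n_0=\lfloor K/\ln m\rfloor$. Since $\hat Q(y^n)\ge m^{-n}$, no threshold is crossed at a time $n\le n_0$.

**Theorem 1.** *On every DMC $W$, the decoder (4) satisfies*

$$P_e(W)\le M\sum_{V\in\mathcal L}\exp\Big(-a_V-\frac{n_0}{2}|Q_W-Q_V|^2\Big). \tag{5}$$

*For every $V\in\mathcal L$ that makes the denominator positive,*

$$\mathbb E_WT\le\frac{a_V+z^*}{I(W)-D(W\|V)-4(m-1)/n_0}, \tag{6}$$

*where $z^*$ is the maximum of $\ln\frac{V(y|x)}{Q_W(y)}$ over pairs with $q(x)W(y|x)>0$.*

*Proof.* Fix a wrong message and a channel $V$, and let $\sigma$ be the first crossing time of this pair. The wrong codeword and the output are independent, with laws $q$ and $Q_W$. If $(x^n,y^n)$ is a crossing path, then $Q_V(y^n)>0$ and

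$$V(y^n|x^n)\ge e^{a_V}\hat Q(y^n)\ge e^{a_V}\sqrt{Q_W(y^n)Q_V(y^n)}.$$

Summing $q(x^n)Q_W(y^n)$ over first-crossing paths gives

$$\Pr\{\sigma<\infty\}\le e^{-a_V}\,\mathbb E_{q\times V}\Big[\sqrt{Q_W(Y^\sigma)/Q_V(Y^\sigma)};\ \sigma<\infty\Big].$$

Under $q\times V$ the square root is a nonnegative supermartingale. Since $\sigma>n_0$, the expectation is at most its mean at time $n_0$. Inequality (3) and the union bound give (5).

For (6), let $\tau\ge T$ be the first crossing time of the pair $(J,V)$. The variables $z_i=\ln\frac{V(Y_i|X_i)}{Q_W(Y_i)}$ are i.i.d. and bounded, with mean $I(W)-D(W\|V)$. Let $\nu_n(y)$ count the occurrences of $y$ in $Y^n$. The left side of (4) for this pair equals

$$\sum_{i\le n}z_i-nD(\nu_n/n\,\|\,Q_W)\ \ge\ \sum_{i\le n}z_i-\frac{\xi_n}{n},\qquad \xi_n=\sum_{y:\,Q_W(y)>0}\frac{(\nu_n(y)-nQ_W(y))^2}{Q_W(y)}.$$

Let $\tau'=\min(\tau,t)$ for an integer $t>n_0$. There is no crossing at time $\tau'-1\ge n_0$, so

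$$\sum_{i\le\tau'}z_i\le a_V+z^*+\frac1{n_0}\max_{n\le\tau'}\xi_n.$$

Doob's inequality and Wald's second identity, applied for each $y$, give $\mathbb E\max_{n\le\tau'}\xi_n\le4(m-1)\mathbb E\tau'$. Apply Wald's first identity to the left side, rearrange, and let $t\to\infty$. ∎

By (5), a listed channel contributes little to the error unless its output distribution is within about $K^{-1/2}$ of the true one. This is the source of the improvement.

### 4.2 Achievable Rate

We first record the randomization of [2] and [1, Lemma 1].

**Lemma 1.** *A code with stopping time $T$ and $P_e\le1/\mu$ can be turned into a code with $P_e\le\epsilon$ and*

$$r(W)=\frac{I(W)\,\mathbb E_WT}{1-1/\mu}-K-\ln\mu .$$

*Proof.* Run the code with probability $(1-\epsilon)/(1-1/\mu)$, and otherwise guess at time zero. ∎

The *graph* of $W$ is the bipartite graph on $\mathcal X_q\cup\mathcal Y$ with an edge wherever $W(y|x)>0$. Let $d(W)$ be its cycle rank, that is, the number of edges outside a spanning forest. Then $d(W)\le(k-1)(m-1)$, with equality for positive channels. Let $W_{\min}$ be the smallest entry on an edge, and put

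$$s=\Big\lfloor q_{\min}\sqrt{n_0/(2m)}\Big\rfloor,\qquad \beta=km\ln2+m\ln3.$$

**Theorem 2.** *Let $s\ge1$ and $0<\delta<1$. There is a $q$-random code with $P_e\le\delta$ on every DMC such that, whenever $W_{\min}\ge2/s$,*

$$R(W)\ge\frac{I(W)-\dfrac{2m}{W_{\min}s^2}-\dfrac{4(m-1)}{n_0}}{1+\dfrac1K\Big(\dfrac{d(W)}2\ln K+\ln\dfrac1\delta+\beta+\ln\dfrac2{q_{\min}}\Big)}. \tag{7}$$

*Consequently, for $e^{-\sqrt K}\le\epsilon<1$, one code has $P_e\le\epsilon$ on every DMC and, as $M\to\infty$,*

$$r(W)\le\frac{d(W)}{2}\ln K+O(1) \tag{8}$$

*for each $W$ with $I(W)>0$. The $O(1)$ term depends on $W$ and $q$.*

*Proof.* Let $\mathcal L$ consist of all channels whose entries are multiples of $1/s$, and set

$$a_V=K+\ln(1/\delta)+d(V)\ln s+\beta.$$

*Error probability.* For each of the at most $2^{km}$ graphs, fix a spanning forest. Group the listed channels having that graph according to their entries outside the forest. A graph of cycle rank $d$ yields at most $s^d$ groups.

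We claim that distinct $V,V'$ in one group satisfy $|Q_V-Q_{V'}|\ge\eta$, where $\eta=q_{\min}/s$. The array $q(x)(V(y|x)-V'(y|x))$ is supported on the forest. Its row sums vanish, and its column sums are $Q_V-Q_{V'}$. On some edge $(x_0,y_0)$ its absolute value is at least $\eta$.

Delete this edge from the forest and take the component containing $y_0$. Add the column sums of its outputs and subtract the row sums of its inputs. Every entry cancels except the one at $(x_0,y_0)$. Hence $Q_V$ and $Q_{V'}$ differ by at least $\eta$ on a set of outputs, as claimed.

By comparing volumes in dimension $m-1$, at most $(2i+3)^{m-1}$ members of a group have $|Q_V-Q_W|<(i+1)\eta$. Also $n_0\eta^2/2\ge m$. So, over one group,

$$\sum_Ve^{-n_0|Q_W-Q_V|^2/2}\le\sum_{i\ge0}(2i+3)^{m-1}e^{-mi^2}\le3^{m-1}\sum_{i\ge0}e^{-mi/3}\le3^m.$$

Now (5) gives $P_e\le\delta e^{-\beta}2^{km}3^m=\delta$.

*Decoding time.* Round each entry of $W$ up or down to a multiple of $1/s$, preserving row sums and zeros. The resulting $V$ satisfies $W/2\le V\le2W$. Therefore

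$$d(V)=d(W),\qquad z^*\le\ln\frac2{q_{\min}},\qquad D(W\|V)\le\frac{2m}{W_{\min}s^2},$$

where the last bound uses $D\le\chi^2$. Since $s\le\sqrt K$, (6) gives (7).

For (8), take $\delta=1/\mu$ and apply Lemma 1. The quantities $1/\mu$, $s^{-2}$ and $1/n_0$ are $O(1/K)$, while the thresholds are $O(K)$. Each correction therefore contributes $O(1)$. ∎

### 4.3 Comparison to Previous Results

The coefficients of $\ln K$ in the redundancy on positive channels are as follows.

| $(k,m)$ | Blits [1] | Yavas–Tan [3] | Theorem 2 |
|---|---|---|---|
| $(2,2)$ | $2$ | $1$ | $1/2$ |
| $(2,3)$ | $3$ | $3/2$ | $1$ |
| $(4,4)$ | $8$ | $7$ | $9/2$ |

The gain is at least $\frac12$ for all alphabet sizes. Indeed, $(k-1)m/2$ exceeds our coefficient by $(k-1)/2$, and

$$\Big(k-\frac32\Big)\Big(m-\frac32\Big)+\frac34-\frac{(k-1)(m-1)}2=\frac{(k-2)(m-2)+1}{2}.$$

*Remark 4.1.* The Z-channel and the binary erasure channel have $d(W)=0$. On them the redundancy is at most a constant, although the decoder is not told where the zeros are.

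*Remark 4.2.* The constants in (7) are not optimized, and we claim no numerical advantage for small $M$.

## 5 Rateless Coding – Channel in a Known Class

A class $\mathcal W$ is *regular* if it is a nonempty compact set of positive channels with $I(W)>0$. No smoothness is assumed. Let $\omega>0$ be the smallest entry occurring in the class, and let $I_0=\min_{W\in\mathcal W}I(W)$.

In this section and the next, $\mathcal W$ is regular, $\epsilon_0<1$ is fixed, $K$ is sufficiently large, and

$$e^{-\sqrt K}\le\epsilon\le\epsilon_0. \tag{9}$$

Unless stated otherwise, constants and the required size of $K$ depend only on $\mathcal W$, $q$ and $\epsilon_0$. The constant $c$ may change from line to line.

**Definition 4.** A *fiber packing* is a nonempty set $\mathcal V\subseteq\mathcal W$ whose distinct members satisfy

$$\|V-V'\|\ge K^{-1/2}\qquad\text{and}\qquad|Q_V-Q_{V'}|\le K^{-1/2}.$$

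The first condition alone implies $|\mathcal V|\le(\sqrt K+1)^{km}$.

### 5.1 Coding Theorem

**Theorem 3.** *Let $\mathcal W$ be regular and let (9) hold. Suppose that $f:\mathcal W\to[0,\infty]$ satisfies*

$$\sum_{V\in\mathcal V}e^{-f(V)}\le1\qquad\text{for every fiber packing }\mathcal V. \tag{10}$$

*Then there is a $q$-random code with $P_e\le\epsilon$ on every DMC and $r(W)\le f(W)+c$ for all $W\in\mathcal W$. The constant does not depend on $f$.*

*Proof.* Replace $f$ by $\min(f,K)$. The sums in (10) are then at most $1+|\mathcal V|e^{-K}\le2$.

Build $\mathcal L$ greedily. Among the remaining channels of $\mathcal W$, choose $V$ with $f(V)$ within $1$ of the infimum. Add it to $\mathcal L$ and remove every $W$ with $\|W-V\|<K^{-1/2}$. The chosen channels are $K^{-1/2}$-separated, so the process terminates. Each $W\in\mathcal W$ then has a $V\in\mathcal L$ with

$$f(V)\le f(W)+1,\qquad D(W\|V)\le\frac{m}{\omega K},\qquad z^*\le\ln\frac1\omega. \tag{11}$$

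Partition $\mathbb R^m$ into cubes of side $K^{-1/2}/m$. The listed channels whose output distributions lie in one cube form a fiber packing. Hence, for every DMC $W$,

$$\sum_{V\in\mathcal L}e^{-f(V)}e^{-n_0|Q_W-Q_V|^2/2}\le2\sum_{\text{cubes}}e^{-n_0\,\mathrm{dist}(Q_W,\text{cube})^2/2}\le e^{c_1}.$$

Here $c_1>0$ is a constant, because $n_0$ is of order $K$ and the middle expression is a Gaussian sum over a lattice of mesh $K^{-1/2}/m$.

With $a_V=K+\ln\mu+f(V)+c_1$, (5) gives $P_e\le1/\mu$. Since $a_V=O(K)$, (6) and (11) give $I(W)\mathbb E_WT\le K+\ln\mu+f(W)+c$. Lemma 1 completes the proof. ∎

### 5.2 Converse

Fix an arbitrary rateless code, a finite set $\mathcal V\subseteq\mathcal W$, and a positive distribution $w$ on $\mathcal V$. Draw the channel $\Theta$ from $w$, independently of $J$ and $U$. Let the output sequence continue after $T$. Define

$$P_n(j)=\frac1M\sum_{V\in\mathcal V}w(V)V(Y^n|X^n(j)),\qquad \bar P_n=\sum_{j\ne J}P_n(j),$$

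and the two times

$$n_-=\Big\lfloor\frac{K}{2\ln m}\Big\rfloor,\qquad n_+=\Big\lceil\frac{4K}{I_0}\Big\rceil.$$

The first lemma says that no codebook can make $\bar P_T$, the total likelihood of the wrong messages, unusually small. The idea is to erase a fraction of order $K^{-1/2}$ of the outputs. This makes the true message negligible, so the wrong messages must account for the remaining observations. Averaging over the erasures transfers the conclusion to the full output.

**Lemma 2.** *Fix $b>0$ and a distribution $Q$ on $\mathcal Y$ with all entries at least $\omega/2$. Let*

$$\mathcal E=\Big\{T\le n_+,\ \ \ln\frac{\Theta(Y^T|X^T)}{Q(Y^T)}\le K+b\sqrt K\Big\}.$$

*Then $\mathbb E\big[\ln^+\big(Q(Y^T)/\bar P_T\big);\mathcal E\big]\le c$. The constant and the required size of $K$ depend only on $b$, $\omega$ and $I_0$.*

*Proof.* Put $\ell_i(V,j)=V(Y_i|X_i(j))/Q(Y_i)$, which lies in $[\omega,2/\omega]$. Fix $a\in[b+3,K^{1/4}]$ and a constant $\kappa\ge1+n_+/(\omega K)$. Let $B_1,B_2,\dots$ be i.i.d. Bernoulli variables of mean $\rho=a/\sqrt K$, independent of everything else. Position $i$ is erased when $B_i=1$. Define

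$$\Pi_n(V,j)=\prod_{i\le n}\ell_i(V,j)^{1-B_i},$$

$$G_n(V,j)=\sum_{i\le n}\Big[(1-B_i)\big(\ell_i(V,j)^{-1}-1\big)+\frac{B_i}{\omega}\Big],$$

$$Z_n=\frac1M\sum_{j,V}w(V)\,\Pi_n(V,j)\,\mathbf 1\{G_n(V,j)\le\kappa a\sqrt K\}.$$

All three are functions of the erased observation $O_n=(U,B^n,(Y_i:i\le n,\ B_i=0))$.

*Step 1: $Z_n$ is rarely small.* Given $(U,\Theta,J)$, the increments of $G_n(\Theta,J)$ are independent and lie in $[-1,1/\omega]$. Their mean is $\rho/\omega$, because positivity gives $\mathbb E\,\ell_i(\Theta,J)^{-1}=\sum_yQ(y)=1$. Also $n_+\rho/\omega\le(\kappa-1)a\sqrt K$. The maximal Hoeffding inequality therefore gives a constant $\gamma\in(0,1]$ with

$$\Pr\Big\{\max_{n\le n_+}G_n(\Theta,J)>\kappa a\sqrt K\Big\}\le e^{-\gamma a^2}.$$

Let $\mathbb E^0$ refer to the law under which the outputs are i.i.d. $Q$, independent of $U$ and the erasures. Summing over the values of $(\Theta,J)$ shows that, for every event $\mathcal A$ determined by $O_n$,

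$$\Pr\{\mathcal A,\ G_n(\Theta,J)\le\kappa a\sqrt K\}=\mathbb E^0[Z_n;\mathcal A].$$

Apply this to the disjoint events that $n$ is the first time with $Z_n\le t$. The right sides sum to at most $t$. Thus

$$\Pr\Big\{\min_{n\le n_+}Z_n\le t\Big\}\le t+e^{-\gamma a^2}. \tag{12}$$

Now let $\mathcal E_a=\mathcal E\cap\{\bar P_T/Q(Y^T)\le e^{-(\kappa+1)a^2}\}$. In Steps 2 and 3 we condition on a realization of $(U,\Theta,J,Y_1,Y_2,\dots)$ in $\mathcal E_a$. This fixes $T$ and leaves the erasures i.i.d.

*Step 2: the wrong messages.* Since $\ell_i^{-1}-1\le1/\omega$, a pair $(V,j)$ can contribute to $Z_T$ only if $\sum_{i\le T}(\ell_i^{-1}-1)\le\kappa a\sqrt K$. For such a pair, the conditional mean of $\Pi_T(V,j)$ is

$$\prod_{i\le T}\ell_i\big(1+\rho(\ell_i^{-1}-1)\big)\le e^{\kappa a^2}\prod_{i\le T}\ell_i .$$

The terms of $Z_T$ with $j\ne J$ thus have total conditional mean at most $e^{\kappa a^2}\bar P_T/Q(Y^T)\le e^{-a^2}$. By Markov's inequality, their sum is at most $4e^{-a^2}$ with conditional probability at least $3/4$.

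*Step 3: the true message.* The conditional mean of $\ln\Pi_T(\Theta,J)$ is at most

$$(1-\rho)(K+b\sqrt K)\le K-3\sqrt K.$$

Its conditional variance is at most $\rho n_+\ln^2(2/\omega)=O(K^{3/4})$. By Chebyshev's inequality, $\Pi_T(\Theta,J)/M\le e^{-2\sqrt K}$ with conditional probability at least $3/4$.

*Step 4: conclusion.* Under the original law, the process

$$\Gamma_n=\sum_Vw(V)\frac{\Pi_n(V,J)}{\Pi_n(\Theta,J)}$$

is a nonnegative martingale of mean one. It stays below $e^{\sqrt K}$ except with probability at most $e^{-\sqrt K}\le e^{-a^2}$. If it does, and the conclusion of Step 3 holds, then the terms of $Z_T$ with $j=J$ sum to at most $e^{-\sqrt K}\le e^{-a^2}$.

The conclusions of Steps 2 and 3 hold together with conditional probability at least $1/2$. Hence, by (12),

$$\tfrac12\Pr\{\mathcal E_a\}-e^{-a^2}\le\Pr\Big\{\min_{n\le n_+}Z_n\le5e^{-a^2}\Big\}\le5e^{-a^2}+e^{-\gamma a^2}.$$

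Writing $u=a^2$, we have shown that

$$\Pr\Big\{\mathcal E,\ \ln\frac{Q(Y^T)}{\bar P_T}\ge(\kappa+1)u\Big\}\le14e^{-\gamma u}\qquad\text{for }(b+3)^2\le u\le\sqrt K.$$

On $\mathcal E$ we have $\bar P_T\ge\omega^{n_+}/2$, so the logarithm is at most $O(K)$. Integrating the tail bound proves the lemma. ∎

Lemma 2 needs a fixed $Q$, whereas we shall need the random distribution $Q_\Theta$. A bounded number of fixed distributions can replace it.

**Lemma 3.** *Let $\mathcal V$ be a fiber packing and let $\eta=1/(\omega\sqrt K)$. There are $2^m$ distributions $Q_h$, with entries at least $\omega/2$, such that for all $V\in\mathcal V$, $h$, $y$ and $y^n$,*

$$\Big|\ln\frac{Q_h(y)}{Q_V(y)}\Big|\le3\eta,\qquad Q_V(y^n)\le e^{n\eta^2/2}\max_hQ_h(y^n).$$

*Proof.* Let $Q_0$ be the output distribution of one member of $\mathcal V$. For $h\in\{-\eta,\eta\}^{\mathcal Y}$, put $Q_h=Q_0e^{h-\psi(h)}$, where $\psi(h)$ normalizes. Each $Q_V$ equals $Q_0e^{h_V}$ with $|h_V(y)|\le\eta$. Since also $|\psi(h)|\le\eta$, the first inequality and the bound on the entries follow.

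Write $h_V=\sum_h\alpha_hh$ as a convex combination. Hoeffding's lemma gives $\psi(h)\le\mathbb E_{Q_0}h+\eta^2/2$, and $\mathbb E_{Q_0}h_V=-D(Q_0\|Q_V)\le0$. Hence

$$\sum_h\alpha_h\ln Q_h(y)=\ln Q_V(y)-\sum_h\alpha_h\psi(h)\ge\ln Q_V(y)-\eta^2/2.$$

Sum over the symbols of $y^n$ and bound the average over $h$ by the maximum. ∎

We can now prove the main converse.

**Theorem 4.** *Let $\mathcal W$ be regular and let (9) hold. Consider a rateless code with $P_e(W)\le\epsilon$ for all $W\in\mathcal W$. Assume one of the following:*

- *(A) the code is $q$-random;*
- *(B) $q$ is the unique capacity-achieving prior of every $W\in\mathcal W$, and the code is arbitrary.*

*Then, for a constant $c$ that does not depend on the code,*

$$\sum_{V\in\mathcal V}e^{-r(V)}\le e^{c}\qquad\text{for every fiber packing }\mathcal V. \tag{13}$$

*Proof.* Call an event *negligible* if its probability is $O(e^{-K/c})$.

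*Step 1: choice of the prior.* We may assume that the sum in (13) is positive. Delete the channels that contribute less than a fraction $1/(2|\mathcal V|)$ of it. The remaining sum $\Sigma$ is at least half the original one. On the remaining set, still called $\mathcal V$, put $w(V)=e^{-r(V)}/\Sigma$.

Then $\mathbb ET<\infty$ and $\ln(1/w(V))=O(\ln K)$. By (9),

$$\lambda:=K+\ln\mu+\ln\frac1{w(\Theta)}\le K+2\sqrt K<2K.$$

We shall prove

$$\mathbb E[I(\Theta)T]\ge\mathbb E[\lambda;\hat J=J]-c. \tag{14}$$

Each channel has success probability at least $1-\epsilon$, so the right side is at least $(1-\epsilon)(K+\ln\mu+H(w))-c$, where $H(w)$ is the entropy of $w$. By (1), this gives $\sum_Vw(V)r(V)\ge H(w)-c/(1-\epsilon_0)$. But $H(w)=\sum_Vw(V)r(V)+\ln\Sigma$. So (14) implies (13).

*Step 2: from time to information.* Let

$$\imath_n=\ln\frac{\Theta(Y^n|X^n)}{Q_\Theta(Y^n)},\qquad A_n=\imath_n+\sum_{i\le n}g(X_i).$$

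In case (A), take $g=0$. In case (B), take $g(x)=I(\Theta)-D(\Theta_x\|Q_\Theta)$, which is nonnegative by the optimality conditions for capacity.

In both cases $A_n-nI(\Theta)$ is a martingale with bounded increments in the filtration generated by $(\Theta,J,U_0,\dots,U_n,Y^n)$. Thus $\mathbb E[I(\Theta)T]=\mathbb EA_T$. Ville's inequality for $e^{-\imath_n}$ gives $\Pr\{A_T\le-t\}\le e^{-t}$. Therefore

$$\mathbb E[I(\Theta)T]\ge\mathbb E[A_T^+;\hat J=J]+\mathbb E[A_T^+;\hat J\ne J]-1. \tag{15}$$

By Azuma's inequality and a union bound, outside a negligible event,

$$A_n\ge nI_0/2\qquad\text{for all }n\ge n_-. \tag{16}$$

Let $p_*=\Pr\{\hat J\ne J,\ T>n_-\}\le\epsilon$ and $\zeta=I_0/(8\ln m)<1$. Since $n_-I_0/2\ge\zeta K$, (16) gives

$$\mathbb E[A_T^+;\hat J\ne J]\ge\zeta Kp_*-c. \tag{17}$$

*Step 3: removing atypical correct decisions.* Let $p$ be the type of $X^{n_-}$. Let $\mathcal B$ be the event that $p(x)\le q(x)/2$ for some $x\in\mathcal X_q$. Define

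$$\mathcal G=\{\hat J=J,\ A_T\le\lambda\},\qquad \mathcal G'=\mathcal G\cap\{n_-<T\le n_+\}\cap\mathcal B^c.$$

We claim that $\mathcal G\setminus\mathcal G'$ is negligible.

Given $U$, at most $m^{n_-}$ messages can be output by time $n_-$. Hence $\Pr\{\hat J=J,\ T\le n_-\}\le e^{-K/2}$. If $T>n_+$, then (16) gives $A_T>\lambda$. It remains to treat $\mathcal B$. In case (A) the inputs are i.i.d. $q$, so $\mathcal B$ is negligible.

In case (B), compactness and uniqueness give a constant $\gamma'>0$ such that $I(p,\Theta)\le I(\Theta)-2\gamma'$ on $\mathcal B$. Let $p\Theta$ be the output distribution under $p$. Apply Hoeffding's inequality conditionally on $(\Theta,X^{n_-})$. On $\mathcal B$, outside a negligible event, it gives

$$\ln\frac{\Theta(Y^{n_-}|X^{n_-})}{(p\Theta)(Y^{n_-})}\le A_{n_-}-\gamma'n_-.$$

Given $\Theta$, define a law $\tilde Q$ on output sequences as follows. Choose a type $p'$ of length $n_-$ uniformly. Draw $n_-$ symbols i.i.d. from $p'\Theta$, and all later symbols i.i.d. from $Q_\Theta$. Since $g\ge0$, on $\mathcal G\cap\mathcal B\cap\{T>n_-\}$ we have, outside a negligible event,

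$$\ln\frac{\Theta(Y^T|X^T)}{\tilde Q(Y^T)}\le A_T-\gamma'n_-+|\mathcal X|\ln(n_-+1)\le K-\frac{\gamma'n_-}{2}. \tag{18}$$

Given $(U,\Theta)$, the words $y^t$ at which the decoder stops form a prefix-free set. The probability of stopping correctly at $y^t$ is $\Theta(y^t|X^t(\hat J))/M$. Under (18) this is at most $e^{-\gamma'n_-/2}\tilde Q(y^t)$. Summing over the stopping words gives at most $e^{-\gamma'n_-/2}$, which proves the claim.

On correct decisions outside $\mathcal G$ we have $A_T>\lambda$. Also $A_T^+\ge\imath_T$ always. It follows that

$$\mathbb E[A_T^+;\hat J=J]\ge\mathbb E[\lambda;\hat J=J]-\mathbb E[\lambda-\imath_T;\mathcal G']-c. \tag{19}$$

*Step 4: the shortfall on $\mathcal G'$.* By the definitions, $\lambda-\imath_T=\Delta_1+\Delta_2+\Delta_3$, where

$$\Delta_1=\ln\frac{\sum_Vw(V)V(Y^T|X^T)}{w(\Theta)\Theta(Y^T|X^T)},\qquad \Delta_2=\ln\frac{Q_\Theta(Y^T)}{\bar P_T},\qquad \Delta_3=\ln\frac{\mu\bar P_T}{P_T(J)}.$$

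For $\Delta_1$, consider the nonnegative supermartingale

$$F_n=\sum_V\sqrt{\frac{w(V)V(Y^n|X^n)}{w(\Theta)\Theta(Y^n|X^n)}}.$$

We have $\Delta_1\le2\ln F_T\le2F_T$. The inputs are independent of $\Theta$, and on $\mathcal B^c$ each letter of $\mathcal X_q$ occurs at least $n_-q_{\min}/2$ times in $X^{n_-}$. Optional stopping from time $n_-$ and (3) give

$$\mathbb E[F_T;\mathcal G']\le\mathbb E[F_{n_-};\mathcal B^c]\le\sum_{V,V'}\sqrt{w(V)w(V')}\,e^{-n_-q_{\min}\|V-V'\|^2/4}.$$

Since $2\sqrt{w(V)w(V')}\le w(V)+w(V')$, this is at most $\max_V\sum_{V'}e^{-n_-q_{\min}\|V-V'\|^2/4}$. That Gaussian sum is bounded, because $\mathcal V$ is $K^{-1/2}$-separated in a space of fixed dimension. Thus $\mathbb E[\Delta_1;\mathcal G']\le c$.

For $\Delta_2$, Lemma 3 shows that on $\mathcal G'$,

$$\Delta_2\le\frac{n_+\eta^2}{2}+\sum_h\ln^+\frac{Q_h(Y^T)}{\bar P_T}.$$

It also shows that on $\mathcal G'$, for every $h$ and a suitable constant $b$,

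$$\ln\frac{\Theta(Y^T|X^T)}{Q_h(Y^T)}\le\lambda+3\eta n_+\le K+b\sqrt K.$$

So Lemma 2 applies to each $Q_h$. As $n_+\eta^2$ is bounded, $\mathbb E[\Delta_2;\mathcal G']\le c$.

For $\Delta_3$, condition on $U$ and consider a stopping word $y^t$ with decision $\hat J$. The probability of this word together with a correct decision is $P_t(\hat J)$. Its probability together with an error is $\sum_{j\ne\hat J}P_t(j)$. Summing over words with $t>n_-$ gives

$$\mathbb E\big[\bar P_T/P_T(J);\ \hat J=J,\ T>n_-\big]=p_*.$$

Using $\ln x\le\ln(1/\zeta)+\zeta x$ and $p_*\le\epsilon$, we obtain

$$\mathbb E[\Delta_3;\mathcal G']\le\ln(1/\zeta)+\zeta\mu p_*\le\zeta Kp_*+c.$$

*Step 5: conclusion.* Step 4 and (19) give

$$\mathbb E[A_T^+;\hat J=J]\ge\mathbb E[\lambda;\hat J=J]-\zeta Kp_*-c.$$

Substitute this and (17) into (15). The terms $\zeta Kp_*$ cancel, which proves (14). ∎

*Remark 5.1.* By (13), the function $f=r+c$ satisfies the hypothesis of Theorem 3. Every code covered by Theorem 4 is therefore matched by an i.i.d. codebook with the decoder (4) and the randomization of Lemma 1. The loss is a constant number of expected channel uses, simultaneously on all of $\mathcal W$.

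*Remark 5.2.* Lemma 2 uses the fact that codewords do not depend on past outputs, since otherwise $Z_n$ would not be a function of $O_n$. The converse does not apply to codes with full output feedback.

## 6 Applications

### 6.1 Minimax Redundancy

Let $\mathsf N_K(\mathcal W)$ be the largest size of a fiber packing. Call a code *admissible* if it satisfies the hypotheses of Theorem 4. Under (B), every rateless code with $P_e\le\epsilon$ on $\mathcal W$ is admissible.

**Corollary 1.** *For a regular class and $\epsilon$ as in (9),*

$$\inf_{\text{admissible codes}}\ \sup_{W\in\mathcal W}r(W)=\ln\mathsf N_K(\mathcal W)+O(1).$$

*Proof.* Apply Theorem 3 with the constant function $f=\ln\mathsf N_K(\mathcal W)$, and Theorem 4 with a largest fiber packing. ∎

A regular class is *smooth with $d$ hidden parameters* if it can be written as $\{W_{u,v}\}$, with $u$ in a closed box and $v\in[0,1]^d$, so that two conditions hold. The map $(u,v)\mapsto W_{u,v}$ is bi-Lipschitz for $\|\cdot\|$, and the output distribution is a bi-Lipschitz function of $u$ alone.

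**Corollary 2.** *For such a class and $\epsilon$ as in (9), the minimax redundancy of admissible codes is $\frac d2\ln K+O(1)$. Moreover, for every admissible code, every $u$ and every $t\ge0$, the set*

$$\Big\{v:\ r(W_{u,v})\le\frac d2\ln K-t\Big\}$$

*has Lebesgue measure at most $ce^{-t}$.*

*Proof.* In a fiber packing, the values of $u$ lie within $O(K^{-1/2})$ of each other. A volume bound gives $\mathsf N_K=O(K^{d/2})$. A grid in $v$ with $u$ fixed gives a matching lower bound, so Corollary 1 yields the first assertion.

For the second, take a maximal fiber packing among the channels in the displayed set. By (13) it has at most $e^{c-t}K^{d/2}$ members. Balls of radius $O(K^{-1/2})$ around their parameters cover the set. ∎

For fixed $\epsilon$, the minimax expansion is therefore (2) with $\theta=d/2$.

### 6.2 Unrestricted Channels

From now on let $q$ have full support. The map $W\mapsto Q_W$ is linear and onto, with fibers of dimension $(k-1)(m-1)$. In linear coordinates, every positive channel with $I(W)>0$ thus has a neighborhood that is a smooth class with $d=(k-1)(m-1)$.

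By Corollary 2, the coefficient in Theorem 2 is optimal for $q$-random codes on such a neighborhood. A code can save $t$ nats relative to $\frac d2\ln K$ only on a fraction $O(e^{-t})$ of its channels.

### 6.3 Binary Symmetric Channels

Let $q$ be uniform, and let the crossover probability range over a nonempty compact set $F\subset(0,\frac12)$. Condition (B) holds and all output distributions coincide. So $\mathsf N_K$ is the packing number of $F$ at scale $K^{-1/2}$.

If $F$ is a nondegenerate interval, the minimax second-order term for fixed $\epsilon$ is $-\frac32\ln N$. The coefficient achieved for this family in [3] is thus optimal among all stop-feedback codes. If $F$ is a scaled middle-thirds Cantor set, the term is $-\big(1+\frac{\ln2}{2\ln3}\big)\ln N$.

### 6.4 Known Capacity-Achieving Prior

Both [1] and [3] attain capacity by assuming that $q$ is capacity-achieving. This assumption is itself information about the channel, and it can lower the coefficient further.

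**Corollary 3.** *Let $q$ have full support and achieve the capacity of a positive channel $W^*$ with linearly independent rows. Suppose that the functions $\phi_x=\ln(W^*_x/Q_{W^*})$, taken modulo constant functions, are not all proportional. Then $W^*$ has a neighborhood, among the channels for which $q$ achieves capacity, on which the minimax redundancy over all rateless codes is*

$$\frac{(k-1)(m-2)}2\ln K+O(1)$$

*for $\epsilon$ as in (9).*

*Proof.* Fix an input $x_0$ and let

$$\Psi(W)=\big(D(W_x\|Q_W)-D(W_{x_0}\|Q_W)\big)_{x\ne x_0}.$$

The prior $q$ achieves capacity exactly when $\Psi(W)=0$. Near $W^*$ it is then the only such prior, because the optimal output distribution is unique and the rows are linearly independent. So (B) holds.

We show that the derivative of $W\mapsto(Q_W,\Psi(W))$ at $W^*$ is onto. It suffices to show that the derivative of $\Psi$ is onto on the space of perturbations $E(x,y)$ with

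$$\sum_yE(x,y)=0\ \text{ for all }x,\qquad\sum_xq(x)E(x,y)=0\ \text{ for all }y.$$

On this space, the derivative of $D(W_x\|Q_W)$ is $\sum_yE(x,y)\phi_x(y)$. If surjectivity failed, there would be a nonzero vector $(\alpha_x)$ and functions $f_1,f_2$ with

$$\alpha_x\phi_x(y)=q(x)f_1(y)+f_2(x).$$

No $\phi_x$ is constant, since $D(W^*_x\|Q_{W^*})$ equals the capacity, which is positive. As some $\alpha_x$ is nonzero, $f_1$ is not constant. Then every $\alpha_x$ is nonzero, and every $\phi_x$ is a multiple of $f_1$ modulo constants. This contradicts the hypothesis.

The implicit function theorem now gives local coordinates $(Q_W,\Psi(W),v)$, where $v$ has dimension

$$k(m-1)-(m-1)-(k-1)=(k-1)(m-2).$$

Apply Corollary 2 to a small closed box in the set $\Psi=0$. ∎

For example, take the binary channel with errors and erasures. Its rows are $(a,e,b)$ and $(b,e,a)$, with positive entries and $a\ne b$. The two functions have the form $(\alpha,0,\alpha')$ and $(\alpha',0,\alpha)$. Here $\alpha\ne\alpha'$ and $\alpha+\alpha'=\ln\frac{4ab}{(a+b)^2}<0$, so the hypothesis holds.

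For this channel and fixed $\epsilon$, the second-order terms given by [1] and [3] are $-4\ln N$ and $-\frac52\ln N$. On the neighborhood in Corollary 3, the minimax term is $-\frac32\ln N$.

## 7 Summary

Normalizing the decoding metric by the maximum likelihood of the output removes the cost of the parameters that the output reveals. On every DMC with positive mutual information, this lowers the coefficient of $\ln\ln M$ in the main theorem of [1] from $km/2$ to at most $(k-1)(m-1)/2$.

For regular classes and error probabilities in the range (9), the Kraft inequality over fiber packings is sufficient and necessary up to an additive constant. Necessity holds for all stop-feedback codes when the class has a common, unique capacity-achieving prior, and for $q$-random codes otherwise.

We have not determined the additive constant. We have also proved no converse for channels with zero entries, or for arbitrary codebooks on classes that violate (B).
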